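\documentclass[conference,letterpaper,twoside,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\DeclareMathOperator{\sech}{sech}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sN}{\sigma_\mathrm{N}}
\newcommand{\sS}{\sigma_\mathrm{S}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{An Elementary Proof of the Lower Bound on the per Soliton Capacity of the Noncentral Chi-squared Channel Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the memoryless noncentral chi-squared model of soliton amplitude modulation with a Rayleigh input, Shevchenko et al.\ showed that the mutual information is asymptotic to $\frac12\log\rho$, where $\rho$ is the effective signal-to-noise ratio. We give a proof of a few lines, which uses no special function and no asymptotic expansion. The triangle inequality, data processing and the Gaussian maximum-entropy bound place this mutual information between $\frac12\log(\rho/(8\pi))$ and $\frac12\log(1+2\rho)$ for every $\rho>0$.
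\end{abstract}

\section{Introduction}
A soliton keeps its amplitude as it travels along an ideal optical fibre, so this amplitude is a natural carrier of information \cite{Nyu}. With weak amplifier noise, perturbation theory gives a noncentral chi-squared law with four degrees of freedom for the received amplitude \cite{Derevyanko}. Shevchenko et al.\ \cite{Source} studied the resulting memoryless channel with a Rayleigh input. Their main result \cite[Theorem~2]{Source} states that the mutual information (MI) is asymptotic to $\frac12\log\rho$ as the effective signal-to-noise ratio (SNR) $\rho$ tends to infinity. The capacity of the model is therefore unbounded.

The proof in \cite{Source} first evaluates the output entropy and the conditional output entropy exactly. The latter contains an integral of three Bessel factors, one of them under a logarithm. This integral is then expanded following \cite{tdy03}, and the logarithmic growth appears after terms of order $\rho$ have cancelled. The later paper \cite{Chi} treats any even number of degrees of freedom and finds the additive constant. It takes the same route, inserting large-argument expansions of the Bessel functions into the integral.

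Closely related channels have been analysed elsewhere. Two degrees of freedom give the noncoherent channel, whose high-SNR capacity was found by Lapidoth \cite{Lapidoth} with a duality-based converse. For that case, Goebel et al.\ \cite{Goebel} approximate the Rayleigh-input MI by replacing the channel law with a Gaussian one, while Barletta and Rini \cite{Barletta} bound the entropy of the channel law through estimates of its density. For one degree of freedom and a gamma-distributed input energy, Arras and Swan \cite[Sec.~6]{Arras} prove half-logarithmic growth from an information--estimation identity and an explicit likelihood ratio. The approximation of the soliton channel by an additive Gaussian one, after taking square roots, is developed in \cite{Chen}.

In this paper, we prove \cite[Theorem~2]{Source} for the same model and input, without using the channel density or either of the two output entropies. The output is the length of a signal vector plus a noise vector. It is thus a degraded version of a single real Gaussian observation, which bounds the MI from above. It also differs from the input by at most the length of the noise vector, which bounds the MI from below. The two bounds have the same leading term.

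The tools are standard. The upper bound is a routine use of data processing, applied to a representation of the channel that also appears in \cite[eq.~(35)]{Arras}. The lower bound uses the estimation counterpart of Fano's inequality \cite[Sec.~8.6]{CoverThomas}. The triangle inequality is applied to the modulus of a noisy signal in \cite[Prop.~2]{Cui}, there to obtain a capacity upper bound for a different channel. Our contribution is the observation that these steps together replace the whole calculation in \cite{Source}.

\section{The Noncentral Chi-squared Channel Model}

\subsection{Waveform channel}
In normalised units, the field in a lossless fibre obeys
\begin{equation*}
i\,\partial_z q+\tfrac12\,\partial_t^2q+|q|^2q=n(z,t),
\end{equation*}
where $n$ is white Gaussian amplifier noise. One pulse $A_0\sech(A_0t)$ is launched in each time slot, and the receiver measures the amplitude $A$ of the soliton that arrives. Assuming weak noise and no interaction between pulses leads to the model below \cite{Derevyanko,Source}. As in \cite{Source}, this model is the starting point, and all our results are statements about it.

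\subsection{Discrete-time channel}
The input and output are $X=\sqrt{A_0}\ge0$ and $Y=\sqrt{A}\ge0$. The channel is memoryless, with
\begin{equation}\label{model}
Y^2=\frac12\sum_{i=1}^4\Big(\frac{X}{\sqrt2}+N_i\Big)^2,
\end{equation}
where the $N_i\sim\mathcal N(0,\sN^2)$ are independent of each other and of $X$.

Put $\mathbf u\triangleq\frac12(1,1,1,1)$, a unit vector, and $\mathbf W\triangleq(N_1,\dots,N_4)/\sqrt2$. Let $Z$ be the coordinate of $\mathbf W$ along $\mathbf u$, and let $R$ be the length of its component orthogonal to $\mathbf u$. Then \eqref{model} reads
\begin{equation}\label{norm}
Y=\|X\mathbf u+\mathbf W\|=\sqrt{(X+Z)^2+R^2}.
\end{equation}
Since $\mathbf W$ is an isotropic Gaussian vector, $X$, $Z$ and $R$ are independent. Moreover, $Z\sim\mathcal N(0,\sN^2/2)$ and $\E\|\mathbf W\|^2=2\sN^2$.

\section{Main results}
Logarithms are natural, $h$ denotes differential entropy, and $I_{XY}\triangleq I(X;Y)$. We write $\sS^2\triangleq\E[X^2]$, assumed finite, and $\rho\triangleq\sS^2/\sN^2$. The capacity $C$ is the supremum of $I_{XY}$ over inputs with a given $\sS^2$. The trial input of \cite{Source} has the Rayleigh density
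\begin{equation}\label{Rayleigh}
p_X(x)=\frac{2x}{\sS^2}\exp\Big(-\frac{x^2}{\sS^2}\Big),\qquad x\ge0.
\end{equation}

We use three textbook facts \cite[Chs.~2 and 8]{CoverThomas}: processing an observation cannot increase MI, conditioning cannot increase entropy, and every real random variable $V$ with a density and a finite second moment satisfies
\begin{equation}\label{maxent}
h(V)\le\tfrac12\log\big(2\pi e\,\E[V^2]\big).
\end{equation}
Each of the following two lemmas applies \eqref{maxent} once.

\begin{lemma}\label{L1}
For the channel \eqref{model} and any input with $\sS^2<\infty$,
\begin{equation*}
I_{XY}\le\tfrac12\log(1+2\rho).
\end{equation*}
\end{lemma}

\begin{lemma}\label{L2}
For the channel \eqref{model} and any input $X\ge0$ with $\sS^2<\infty$ and a density of finite differential entropy,
\begin{equation*}
I_{XY}\ge h(X)-\tfrac12\log(4\pi e\,\sN^2).
\end{equation*}
\end{lemma}

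\begin{IEEEproof}[Proof of Lemma~\ref{L1}]
By \eqref{norm}, $Y$ is a function of $X+Z$ and $R$, and $R$ is independent of $(X,Z)$. Data processing gives
\begin{equation}\label{up}
I_{XY}\le I(X;X+Z)=h(X+Z)-\tfrac12\log(\pi e\,\sN^2).
\end{equation}
Now apply \eqref{maxent} with $\E[(X+Z)^2]=\sS^2+\sN^2/2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{L2}]
Since $X=\|X\mathbf u\|$, the triangle inequality and \eqref{norm} give
\begin{equation}\label{triangle}
|X-Y|\le\|\mathbf W\|,
\end{equation}
so $\E[(X-Y)^2]\le2\sN^2$. Also, $I_{XY}=h(X)-h(X|Y)$ and $h(X|Y)=h(X-Y|Y)\le h(X-Y)$. By \eqref{maxent},
\begin{equation}\label{low}
I_{XY}\ge h(X)-\tfrac12\log\big(2\pi e\,\E[(X-Y)^2]\big),
\end{equation}
and the claim follows.
\end{IEEEproof}

\begin{theorem}\label{T1}
For the channel \eqref{model}, the input \eqref{Rayleigh} and every $\rho>0$,
\begin{equation}\label{sandwich}
\frac12\log\frac{\rho}{8\pi}\le I_{XY}\le\frac12\log(1+2\rho).
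\end{equation}
\end{theorem}
\begin{IEEEproof}
The density \eqref{Rayleigh} has maximum $\sqrt{2/e}/\sS$, attained at $x=\sS/\sqrt2$. Hence $h(X)=-\E[\log p_X(X)]\ge\frac12\log(e\sS^2/2)$, and $h(X)<\infty$ by \eqref{maxent}. Apply Lemmas~\ref{L1} and~\ref{L2}.
\end{IEEEproof}

The main theorem of \cite{Source} is now immediate.

\begin{theorem}\label{T2}
Let $I_{\textnormal{as}}\triangleq\frac12\log\rho$. For the channel \eqref{model} and the input \eqref{Rayleigh},
\begin{equation*}
\lim_{\rho\to\infty}\frac{I_{\textnormal{as}}}{I_{XY}}=1.
\end{equation*}
\end{theorem}
\begin{IEEEproof}
By \eqref{sandwich}, $|I_{XY}-I_{\textnormal{as}}|\le\frac12\log(8\pi)$ for $\rho\ge1$, while $I_{\textnormal{as}}\to\infty$.
\end{IEEEproof}

This completes the proof, which relies on nothing that follows. Because Lemma~\ref{L1} holds for every admissible input, the bounds \eqref{sandwich} also hold with $C$ in place of $I_{XY}$. In \cite{Source}, the MI in Theorem~\ref{T2} is displayed as a closed-form expression. The Appendix verifies that expression independently, so the limit is established in that form too.

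The same two inequalities, \eqref{up} and \eqref{low}, also determine the additive constant, and they do so for more general inputs.

\begin{theorem}\label{T3}
Let $U\ge0$ have a fixed density with $\E[U^2]=1$ and finite $h(U)$. For the channel \eqref{model} and the input $X=\sS U$,
\begin{equation*}
I_{XY}=\frac12\log\frac{\rho}{\pi e}+h(U)+o(1),\qquad\rho\to\infty.
\end{equation*}
\end{theorem}
\begin{IEEEproof}
Rescaling $X$ and $Y$ preserves the MI, so take $\sN=1$ and $X=\sqrt\rho\,U$, with $U$ and $\mathbf W$ fixed. Almost surely $U>0$, so $X\to\infty$, $Y/X\to1$ and
\begin{equation*}
Y-X=\frac{2XZ+\|\mathbf W\|^2}{X+Y}\to Z.
\end{equation*}
By \eqref{triangle} and dominated convergence, $\E[(X-Y)^2]\to\frac12$. Since $h(X)=h(U)+\frac12\log\rho$, \eqref{low} gives the lower bound.

For the upper bound, put $V\triangleq U+Z/\sqrt\rho$. Then \eqref{up} reads $I_{XY}\le\frac12\log(\rho/(\pi e))+h(V)$, where
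\begin{equation*}
h(V)=\tfrac12\log(2\pi)+\tfrac12\E[V^2]-D\big(P_V\,\|\,\mathcal N(0,1)\big)
\end{equation*}
and $D$ is relative entropy. We have $V\to U$ in mean square, and $D$ is lower semicontinuous under weak convergence of probability measures \cite{Posner}. Hence $\limsup h(V)\le h(U)$.
\end{IEEEproof}

For the Rayleigh input, $h(U)=1-\log2-\psi(1)/2$, where $\psi$ is the digamma function. Thus
\begin{equation*}
I_{XY}=\frac12\log\frac{e^{1-\psi(1)}\rho}{4\pi}+o(1).
\end{equation*}
This recovers the constant in \cite[Theorem~3]{Chi}. We make no claim about the rate of convergence stated there.

The number of degrees of freedom entered the proofs only through $\E[R^2]$. For real $\alpha>\frac12$, the channel with $2\alpha$ degrees of freedom is the last expression in \eqref{norm}, with $R^2$ gamma distributed with shape $\alpha-\frac12$ and scale $\sN^2$. The proofs apply with $\mathbf u=(1,0)$ and $\mathbf W=(Z,R)$, for which $\E\|\mathbf W\|^2=\alpha\sN^2$. The constant $8\pi$ in \eqref{sandwich} becomes $4\pi\alpha$, and Theorems~\ref{T2} and~\ref{T3} hold unchanged for fixed $\alpha$. This covers the dual-polarisation model of \cite{Chi}, where $\alpha=3$. Taking $U^2$ gamma distributed also gives a positive answer to the first question in \cite[Remark~12]{Arras}, namely whether half-logarithmic growth persists for gamma inputs when $\alpha>\frac12$.

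\section{Conclusions}
In the memoryless chi-squared model of soliton transmission, the output is no more informative than one real Gaussian observation, yet it estimates the input with bounded mean-square error. For the Rayleigh input, these two facts confine the MI to within a constant of $\frac12\log\rho$ for all $\rho\ge1$, and the same holds for the capacity of the model.

\appendix[The Closed Form of the MI]
For completeness, we rederive \cite[Theorem~1]{Source}. It states that, for the channel \eqref{model} and the input \eqref{Rayleigh},
\begin{align}
I_{XY}={}&\log(c\rho)+\frac{\log(1+\rho)}{2\rho}-\rho+\frac c\rho F(\rho)\nonumber\\
&+\psi(\rho^{-1})-\psi(1)-1,\label{closed}
\end{align}
where $c\triangleq\sqrt{1+\rho^{-1}}$,
\begin{equation*}
F(\rho)\triangleq\int_0^\infty\xi K_1(c\xi)I_1(\xi)\log I_1(\xi)\,\mathrm d\xi,
\end{equation*}
and $I_1$, $K_1$ are the modified Bessel functions of order one.

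Take $\sN=1$. Then $A_0=X^2$ is exponential with mean $\rho$, and given $A_0$, the variable $A=Y^2$ has the scaled noncentral chi-squared density
\begin{align*}
p(a|a_0)&=e^{-a_0-a}\sqrt{a/a_0}\;I_1(2\sqrt{a_0a})\\
&=e^{-a_0-a}\sum_{k\ge0}\frac{a_0^k\,a^{k+1}}{k!\,(k+1)!}.
\end{align*}
Averaging over $a_0$ term by term gives $p_A(a)=\rho^{-1}e^{-a}(e^{a/c^2}-1)$. With $\Xi\triangleq2\sqrt{A_0A}$, the mean of $\log[p(A|A_0)/p_A(A)]$ is therefore
\begin{align}
I_{XY}={}&\log\rho-\rho+\tfrac12\E[\log(A/A_0)]\nonumber\\
&-\E[\log(e^{A/c^2}-1)]+\E[\log I_1(\Xi)].\label{three}
\end{align}
We evaluate the three expectations in turn.

First, $p_A(a)=\rho^{-1}(e^{-a/(1+\rho)}-e^{-a})$, and $\int_0^\infty e^{-a/m}\log a\,\mathrm da=m(\log m+\psi(1))$ for $m>0$. Hence
\begin{equation*}
\E[\log(A/A_0)]=c^2\log(1+\rho)-\log\rho.
\end{equation*}

Second, $B\triangleq e^{-A/c^2}$ has density $c^2\rho^{-1}b^{1/\rho-1}(1-b)$ on $(0,1)$, which is the beta law with parameters $(\rho^{-1},2)$. The second expectation is thus
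\begin{equation*}
\E\Big[\log\frac{1-B}{B}\Big]=\psi(2)-\psi(\rho^{-1}),
\end{equation*}
where $\psi(2)=1+\psi(1)$.

Third, substituting $a_0=\xi^2/(4a)$ in the joint density of $(A_0,A)$ gives
\begin{equation*}
p_\Xi(\xi)=\frac{I_1(\xi)}{\rho}\int_0^\infty e^{-a-c^2\xi^2/(4a)}\,\mathrm da.
\end{equation*}
This integral equals $c\xi K_1(c\xi)$ \cite[eq.~10.32.10]{DLMF}. The third expectation is therefore $cF(\rho)/\rho$, which is finite because $c>1$. Inserting the three values in \eqref{three} yields \eqref{closed}.

\end{document}
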